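# Waiting to Generalize: The Exact Price of Delay in Meta Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the Bayes-optimal reward a meta-bandit learner can lose to delayed feedback. There are $N$ episodes of $T$ steps, and reports arrive $\delta$ steps late. Arms are independent and have at most $L$ plays per episode. Nonzero rewards lie in $[1/\kappa,1]$.

Suppose that $L\to\infty$, $L\log(2N)=o(T)$, and total budgets do not bind. Let $x,y,z$ be the limits of $\delta/T$ times $\log^*L$, $\ln\min\{\kappa,L\}$ and $\ln\min\{\kappa N,L\}$, respectively. For $x<1$, the worst-case fraction of the undelayed optimum that can be retained tends to
$$\min\left\{\frac{y}{e^{y/(1-x)}-1},\ \frac{z}{e^z-1}\right\}.$$
The guarantee holds against the learning LP and allows drifting priors. Stationary priors with at most three reward values attain it. If the recurring prior is revealed, the answer is the first term alone. Even with Bernoulli rewards, a delay that is asymptotically free when the prior is known can cost almost all the reward when the prior must be learned.

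## 1 Introduction

We compute the price of delayed feedback in episodic bandits with unknown recurring priors. In these problems, called meta-bandits, every episode redraws each arm's quality. A report can improve the rest of its own episode. It can also reveal something about the prior, and so improve later episodes.

Guha [G26] relaxes this problem to a *learning LP* and executes its solutions under delay. With small caps, the execution loses an $O(\sqrt{\delta\log\delta/T})$ fraction of the LP value to the delay [G26, Corollary B.5]. That bound concerns one algorithm. We ask what the delay costs the best policy, and whether it costs more when the prior must be learned.

One might expect no extra cost. Here every report arrives before the next episode, so the delay withholds nothing from later episodes. But an informative experiment may need many stopping decisions, all made before the quality is redrawn. Delay makes such an experiment more expensive.

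Suppose an experiment survives $j$ plays with probability about $1/j$. To reach $Q$ plays in $T/\delta$ batches, the batches must grow by a factor $e^z$, where $z=\delta\ln Q/T$. Each batch then costs $e^z-1$ plays in expectation, while sequential play would cost $z$. This suggests the ratio $z/(e^z-1)$. The main work is to find how long an experiment a Bayes-optimal learner can need, and to schedule arbitrary experiments at this efficiency.

**Contributions.**

- *An exact formula.* Theorem 2.1 gives the limiting worst-case price of delay, with the prior learned and with it revealed. For arbitrary rewards in $[0,1]$, the retained fraction is $y/(e^y-1)=1-y/2+O(y^2)$, where $y=\lim\delta\ln L/T$. When $\ln L\sim\ln T$, the general bound of [G26] is $1-O(\sqrt y)$ and is vacuous at $y=1/5$. The true value there exceeds $0.9$.

- *A cost of generalization.* For experiments that serve later episodes, the relevant range is $\kappa N$ rather than $\kappa$. Take stationary Bernoulli arms, $N=L=\sqrt T$ and $\delta=T/\sqrt{\ln T}$. With the prior revealed, the delay always costs an $o(1)$ fraction of the reward. Without it, the delay can cost a $1-o(1)$ fraction.

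- *Tightness for arbitrary caps.* For one episode, [G26] obtains the LP-relative factor $2+O(\sqrt{\delta\log\delta/T})$. We show that the square root is necessary (Proposition 5.5). So is the condition $\delta\log\delta=o(T)$ for convergence to $2$.

Section 2 states the model and the theorem. Section 3 simplifies the LP's arm programs, and Section 4 executes them. Section 5 gives the lower bounds. The appendices contain the deferred proofs.

### 1.1 Other related work

**Delayed Bayesian bandits.** Guha, Munagala and Pál [GMP10] and Guha and Munagala [GM13] give constant-factor approximations to the delayed optimum in one episode, for delays up to order $T/\log T$. We use their device of playing ahead and feeding stored outcomes to a simulated policy, which is also used in [G26].

**Limited adaptivity.** Geometric batch sizes are standard in batched regret minimization [PRCS16]. Ghuge, Gupta and Nagarajan [GGN21] give nearly tight tradeoffs between rounds and cost for stochastic covering. Iterated logarithms govern the number of rounds needed for noisy OR [GS05] and for finding the most biased coin [AAAK17]. Lemmas 3.1 and 5.3 adapt the ideas behind those results. We claim no novelty for the order $\log^*$ itself.

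**Randomized schedules.** Randomly shifted geometric grids come from linear search [KRT96]. Random starting delays come from packet routing [LMR94]. Our schedule combines both with a growth rate that depends on the workload.

## 2 Model and the price of delay

### 2.1 Model

We use the model of [G26, Section 2] with a common delay and no total budgets. There are finitely many independent arms. Arm $i$ has random *qualities* $\theta_{i,1},\dots,\theta_{i,N}$ with a known joint law. A quality is a reward distribution on $\{0\}\cup[1/\kappa,1]$, and $\mu_{i,e}$ denotes its mean. Thus $\kappa=1$ gives Bernoulli rewards, and $\kappa=\infty$ gives all rewards in $[0,1]$. An instance is *stationary* if each arm's qualities are i.i.d. given a random *recurring prior*.

In episode $e$, plays of arm $i$ read successive entries of a fresh tape of i.i.d. draws from $\theta_{i,e}$. The number of entries read in the episode is the arm's *depth*. It may not exceed the cap $L_i\le L$.

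At each of an episode's $T$ steps, the learner plays one arm or waits. A play at step $t$ is reported before step $t+\delta$, so $\delta=1$ is immediate feedback. Outstanding reports arrive before the next episode.

Let $V_{\rm learn}(\delta)$ be the optimal expected total reward. For stationary instances, let $V_{\rm prior}(\delta)$ be the optimum when the recurring priors are revealed at the start.

An *arm program* plays one arm through all episodes, using its own outcomes without delay and independent coins. If it makes $X_{i,e}$ plays in episode $e$, it earns $\mathbb E[\mu_{i,e}X_{i,e}]$ there, by Wald's identity. The learning LP is
$$\mathrm{LP}=\sup\Bigl\{\sum_{i,e}\mathbb E[\mu_{i,e}X_{i,e}]\ :\ \sum_i\mathbb E X_{i,e}\le T\text{ for every }e\Bigr\},$$
where the supremum is over arm programs. Projecting a policy onto each arm gives $V_{\rm learn}(\delta)\le V_{\rm learn}(1)\le\mathrm{LP}$ [G26, Proposition 2.8]. We assume $\mathrm{LP}>0$.

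### 2.2 The main theorem

Put $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$. Let $\log^*u$ be the least $j$ with $\mathrm{tow}(j)\ge u$. Write
$$M=T/\delta,\qquad K=\min\{\kappa,L\},\qquad Q=\min\{\kappa N,L\}.$$
We consider sequences of parameters with $L\to\infty$, $L\ln(2N)=o(T)$, and
$$\frac{\log^*L}{M}\to x,\qquad \frac{\ln K}{M}\to y,\qquad \frac{\ln Q}{M}\to z$$
in $[0,\infty]$. The number of arms and their laws are unrestricted. Define
$$\Phi(x,y)=\frac{y}{e^{y/(1-x)}-1},\qquad \Phi(x,0)=1-x,$$
for $x<1$ and finite $y$. Put $\Phi(x,y)=0$ if $x\ge1$ or $y=\infty$.

**Theorem 2.1 (The price of delay).** *Take infima over instances with the given parameters. Then*
$$\inf\frac{V_{\rm learn}(\delta)}{V_{\rm learn}(1)}\to\min\{\Phi(x,y),\Phi(0,z)\},
\qquad
\inf\frac{V_{\rm prior}(\delta)}{V_{\rm prior}(1)}\to\Phi(x,y).$$
*The first limit is unchanged if the denominator is $\mathrm{LP}$. Both are unchanged if instances must be stationary and have at most three reward values.*

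Until Section 5.4 we assume $x<1$ and $z<\infty$. In particular, $M\to\infty$.

We will use the logarithmic mean of $W$ and $W+Y$:
$$\ell(W,Y)=\frac{Y}{\ln(1+Y/W)}=\int_0^1W^{1-s}(W+Y)^s\,ds.$$
The integral shows that $\ell$ is continuous, monotone, concave and homogeneous on $[0,\infty)^2$. It is therefore superadditive. It is strictly increasing in $W$, and
$$\ell(W,0)=W,\qquad \ell(\Phi(x,y),y)=1-x.\tag{1}$$

## 3 From the LP to staged programs

A *batch* is a block of plays whose length is fixed by earlier outcomes and coins. We show that an arm program needs play-by-play decisions only over a limited range of depths. Outside that range, a few batches suffice.

### 3.1 Testing an episode

Fix $\epsilon\in(0,1/2]$, a price $\lambda>0$ and an integer $t\ge2\log_2(2/\epsilon)$. Put
$$t_1=t,\qquad t_{j+1}=2^{t_j},\qquad b_j=t_j\lceil4/(\epsilon^2\lambda)\rceil.$$
The *test at price $\lambda$* reads batches of sizes $b_1,b_2,\dots$. It stops after the first batch whose average is below $(1+\epsilon)\lambda$.

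**Lemma 3.1 (Profitability test, proved in Appendix A.1).** *Apply the test to i.i.d. variables in $[0,1]$ with mean $\mu$.*

1. *If $\mu\ge(1+2\epsilon)\lambda$, then with probability at least $1-\epsilon$ it never stops.*
2. *If $\mu\le\lambda$, it reads at most $2b_1$ variables in expectation.*
3. *Cut off after $L\ge2$ variables, it uses at most $\log^*L$ batches.*

### 3.2 Tracking and release

Let $1/\epsilon\ge8$ be an integer. Put
$$\bar N=\min\{N,L\},\qquad t=\lceil2\log_2(2\bar N/\epsilon)\rceil,\qquad \Gamma_1=10tK/\epsilon^4,\qquad \Gamma_2=2Q/K.$$

**Definition 3.2 (Staged program).** An arm program is *staged* if its plays in each episode form four consecutive parts, any of which may be empty:

1. at most two batches;
2. a stopping rule that multiplies the depth by at most $\Gamma_1$;
3. one batch;
4. either (a) a stopping rule that multiplies the depth by at most $\Gamma_2$, or (b) at most $\log^*L$ batches.

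The choice between (a) and (b) is made before part 4 begins.

**Theorem 3.3 (Staged programs suffice).** *The learning LP has a feasible solution made of staged programs, with value at least $(1-7\epsilon)\mathrm{LP}$.*

The idea is that a very deep experiment costs more than testing the arm afresh in every later episode. At that depth we can abandon the experiment, whatever it would have revealed.

*Proof.* Fix an arm program $\pi$ and positive prices $\lambda_1,\dots,\lambda_N$. We construct a staged program on the same tapes and coins. All its plays are cut off at the cap. In an episode with price $\lambda$, let $X$ be the play count of $\pi$ and put
$$d_0=1+\Bigl\lfloor\frac{\epsilon}{\kappa\lambda}\Bigr\rfloor,\qquad d_1=\max\Bigl\{\frac{2b_1}{\epsilon},\lceil K\rceil\Bigr\},\qquad d_2=d_1+\frac{2b_1\bar N}{\epsilon}.$$

*The program.* The arm is initially *tracked*. A tracked episode proceeds as follows.

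1. Let $k$ be the number of plays $\pi$ would make on an all-zero tape. Play a batch of size $\min\{k,d_0\}$. If it contains a nonzero reward, play on to depth $d_0$.
2. Follow $\pi$, if it has not stopped, up to depth $d_1$.
3. If $X>d_1$, play the first batch of the test at price $\lambda$.
4. If that batch passes, continue the test. If it fails, follow $\pi$ up to depth $d_2$.

The program $\pi$ is supplied only the entries it requests, in tape order. Our choice of $t$ gives $2^t\ge2t\bar N/\epsilon$, so $d_1+b_2\ge d_2$. In every case, therefore, the first $\min\{X,d_2\}$ entries are observed.

If $X\le d_2$, we know all the data of $\pi$, and the arm stays tracked. Otherwise it is *released*. In each later episode, a released arm runs the test from depth zero if that episode's price is at most $1$, and makes no plays otherwise.

This program is staged. Indeed, $d_0\ge\max\{1,\epsilon/(\kappa\lambda)\}$ gives $d_1/d_0\le10t\kappa/\epsilon^4$, and the cap bounds the factor in part 2 by $L$. The factor in part 4(a) is at most $\min\{1+\bar N,L/K\}\le\Gamma_2$.

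*Tracked episodes.* The extra plays in part 1 occur only if $\pi$ earns a nonzero reward. Their price is at most $\lambda(d_0-1)\le\epsilon/\kappa$, which is at most $\epsilon$ times that reward. Their expected price is thus at most $\epsilon\,\mathbb E[\mu X]$.

Let $X'$ be the new play count without these extra plays. Condition on the qualities, the coins and the earlier tapes. We claim that
$$(\mu-\lambda)\,\mathbb E X'\ \ge\ \bigl((1-\epsilon)\mu-(1+2\epsilon)\lambda\bigr)\mathbb E X.\tag{2}$$
We have $X'=X$ unless $X>d_1$, and that event is independent of the entries the test reads. There are three cases.

- If $\mu\le\lambda$, then $\mathbb EX'\le\mathbb EX+2b_1\Pr(X>d_1)\le(1+\epsilon)\mathbb EX$.
- If $\lambda<\mu<(1+2\epsilon)\lambda$, the left side of (2) is nonnegative and the right side is nonpositive.
- If $\mu\ge(1+2\epsilon)\lambda$, the test reaches the cap with probability at least $1-\epsilon$. Hence $\mathbb EX'\ge(1-\epsilon)\mathbb EX$.

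Each case gives (2).

*Released episodes.* If $\lambda>1$, then (2) holds with $X'=0$. If $\lambda\le1$, the same three cases give (2) up to an additive loss of $2\lambda b_1\le10t/\epsilon^2$.

A release in episode $e$ requires $d_2<L$, which forces $\bar N=N$. Then $\lambda_eX_e>\lambda_ed_2\ge8tN/\epsilon^3$. The additive losses of all later episodes therefore total at most $2\epsilon\lambda_eX_e$.

Combining these bounds, the staged program's reward less the price of its plays is at least
$$\sum_e\mathbb E\bigl[\bigl((1-2\epsilon)\mu_e-(1+4\epsilon)\lambda_e\bigr)X_e\bigr].\tag{3}$$

*Duality.* Staged programs are closed under mixing and include the null program. By Lagrangian duality, the LP restricted to them has value
$$\inf_{\lambda\ge0}\Bigl\{T\sum_e\lambda_e+\sum_i\ \sup_{\text{staged}}\ \sum_e\mathbb E[(\mu_{i,e}-\lambda_e)X_{i,e}]\Bigr\}.$$
By continuity, positive prices suffice. If $T\sum_e\lambda_e>\mathrm{LP}$, the expression exceeds $\mathrm{LP}$. Otherwise, apply (3) to near-optimal feasible programs. The expression is then at least $(1-2\epsilon)\mathrm{LP}-4\epsilon T\sum_e\lambda_e\ge(1-6\epsilon)\mathrm{LP}$. ∎

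## 4 From staged programs to a policy

We analyze a schedule through the independent standalone runs of the arms, including their private scheduling coins. Call a statement about these runs *robust* if, for every arm $i$, it follows from an event that depends only on the other arms and has probability at least $1-e^{-cT/L}$. The constant $c>0$ may depend on fixed parameters such as $\epsilon$.

A bounded number of robust statements are jointly robust. If independent play counts in $[0,L]$ have total mean $W=O(T)$, their sum is robustly at most $W+\epsilon T$. To see this, apply Bernstein's inequality without arm $i$, and then add $L=o(T)$.

A *pass* plays one batch of every arm that requests one and then waits $\delta$ steps. With passes, work and waiting add. The next lemma overlaps them.

**Lemma 4.1 (Pipelining, proved in Appendix A.2).** *Suppose arm $i$ is at a random depth $s_i$ with all outcomes reported, and a stopping rule continues it to depth $X_i\le\Gamma s_i$. Suppose the arms are independent and $\sum_i\mathbb EX_i\le T$. Put*
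$$W=\sum_i\mathbb E(X_i-s_i),\qquad Y=\delta\ln\Gamma,$$
*and assume $Y=O(T)$. For every fixed $\epsilon$, a schedule with delay $\delta$ robustly completes all the rules and receives their reports within $\ell(W,Y)+O(\epsilon T)$ steps. It may make extra plays within the caps.*

Here and below, the constant in $O(\epsilon T)$ does not depend on $\epsilon$.

**Algorithm 1 (The pipelined learner).** Take the programs of Theorem 3.3 and keep each independently with probability $\alpha$. In each episode:

1. Run part 1 in two passes.
2. Run part 2 by Lemma 4.1.
3. Run part 3 in one pass.
4. Run part 4(a) by Lemma 4.1. Cut its schedule into blocks of $\delta$ steps, adding idle blocks until there are at least $\log^*L$. Before each block, play the next batch of every arm in part 4(b).

If a requested entry was already generated by an extra play, reuse it and idle for that step. If a schedule overflows or the episode runs out, stop playing for good.

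**Theorem 4.2 (Delayed execution).** *Uniformly over instances,*
$$V_{\rm learn}(\delta)\ge\bigl(\min\{\Phi(x,y),\Phi(0,z)\}-o(1)\bigr)\mathrm{LP}.$$

*Proof.* Fix $\alpha<\min\{\Phi(x,y),\Phi(0,z)\}$. By (1),
$$\max\{\ell(\alpha,y)+x,\ \ell(\alpha,z)\}<1.\tag{4}$$
Put $Y_j=\delta\ln\Gamma_j$. Since $\bar N\le Q$, we have $t=O(M)$. Hence $Y_1/T\to y$ and $(Y_1+Y_2)/T\to z$.

In a given episode, let $W_1,\dots,W_5$ be the expected workloads of parts 1, 2, 3, 4(a) and 4(b). They sum to at most $\alpha T$. In step 4, each block supplies the wait for the batches just before it, and the inserted batches only give the pipeline's reports more time. The episode's length is therefore robustly at most
$$W_1+\ell(W_2,Y_1)+W_3+\max\{\ell(W_4,Y_2),\ \delta\log^*L\}+W_5+O(\epsilon T).$$
By superadditivity, this is at most $T$ times the left side of (4), plus $O(\epsilon T)$. For small $\epsilon$ it is below $T$.

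Fix arm $i$. All episodes complete on an event that is independent of arm $i$ and has probability at least $1-Ne^{-cT/L}=1-o(1)$. On that event, arm $i$ earns at least its standalone reward. Summing over arms gives $(1-o(1))\alpha(1-7\epsilon)\mathrm{LP}$. Let $\epsilon$ decrease to zero and $\alpha$ increase to its bound. ∎

For $\delta=1$ we have $x=y=z=0$, so
$$V_{\rm learn}(1)=(1-o(1))\,\mathrm{LP}.\tag{5}$$

## 5 Matching lower bounds

In each construction the arms are i.i.d. An arm is *good* with probability $p\le1/2$ and *bad* otherwise. Superscripts $+$ and $-$ denote conditioning on the type of the arm under discussion, whose index we suppress. Tests in this section use a fixed $\epsilon\le1/4$ and the least allowed $t$. Thus $b_1=O(1/\lambda)$ for $\lambda\le1$.

### 5.1 Screening under delay

Fix a policy and an episode. Divide the episode into $\lceil M\rceil$ *periods* of $\delta$ steps, the last possibly shorter. Let $n_r$ be the arm's depth after $r$ periods. Each period has at most $\delta$ plays, so
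$$\sum_i\mathbb E^-(n_r-n_{r-1})\le\frac{\delta}{1-p}.\tag{6}$$
Likewise, $\sum_i\mathbb E^-X\le2T$ for the final depth $X$.

The arm's *context* consists of the policy's coins, the other arms, and its own earlier episodes. No play is reported within its own period. Given the context, the event $\{n_{r-1}=j,\ n_r=j'\}$ therefore depends only on the first $j$ tape entries.

**Lemma 5.1 (Screening).** *Let $c,h,d>0$. Suppose that, given the context, a bad arm's first $j$ entries are all zero with probability at least $c/(1+hj)$, for every $j\le d$. Let $\nu_r$ be the value of $\min\{d,n_r\}$ on the all-zero tape, and put $\beta_r=\ln\frac{1+h\nu_r}{1+h\nu_{r-1}}$. Then for all $r,m\ge1$,*
$$\sum_i\mathbb E^-(e^{\beta_r}-1)\le\frac{h\delta}{c(1-p)},
\qquad
\sum_i\mathbb E^-\frac{\nu_m}{d}\le\frac{h\delta}{c(1-p)\bigl((1+hd)^{1/m}-1\bigr)}.$$

*Proof.* Suppose $\nu_r>\nu_{r-1}$. If the first $\nu_{r-1}$ entries are zero, the arm has at least $\nu_r-\nu_{r-1}$ plays in period $r$. Its expected number of plays there is at least
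$$\frac{c(\nu_r-\nu_{r-1})}{1+h\nu_{r-1}}=\frac ch(e^{\beta_r}-1).$$
Now (6) gives the first bound. For the second, use convexity of the exponential and then concavity of $\nu\mapsto(1+h\nu)^{1/m}$:
$$\frac1m\sum_{r\le m}(e^{\beta_r}-1)\ \ge\ (1+h\nu_m)^{1/m}-1\ \ge\ \frac{\nu_m}{d}\bigl((1+hd)^{1/m}-1\bigr).\qquad∎$$

### 5.2 The price of learning the prior

The next instance has two possible recurring priors for each arm. The efficient way to tell them apart is a long experiment within one episode.

**Theorem 5.2 (Delay obstructs generalization).** *If $y<z<\infty$, there are stationary instances with rewards in $\{0,1/K,1\}$ and*
$$V_{\rm learn}(\delta)\le(\Phi(0,z)+o(1))\,\mathrm{LP}.$$

*Proof.* Since $z>y$, we have $N\ge Q/K\to\infty$. Take $NT$ arms with cap $L'=\lceil Q\rceil$, and put
$$g=\ln Q,\qquad h=g^{-2},\qquad d=Q/g^2,\qquad f=K/L',\qquad p=\frac{d}{NK}\le g^{-2}.$$

In each episode an arm draws $H$ uniformly from $[0,h]$. Independently, the episode is *rich* for that arm with probability $f$. Each tape entry is independently *marked* with probability $1-e^{-H}$. In a rich episode, each entry also independently carries a *prize* with probability $1/K$.

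- A bad arm pays $1/K$ on marked entries and $0$ otherwise.
- A good arm pays $1$ on prize entries. On other entries it pays like a bad arm if $H>1/d$, and pays $0$ if $H\le1/d$.

The mean reward is at least $1/K$ in a good arm's rich episodes, and at most $h/K$ in all other cases. The first $j$ entries are unmarked with probability
$$\frac{1-e^{-hj}}{hj}\in\Bigl[\frac1{1+hj},\ \frac1{hj}\Bigr].\tag{7}$$

*The LP value.* In each episode, screen $n_{\rm new}=\lfloor(1-\epsilon)Th/g\rfloor$ fresh arms. Play each until its first nonzero reward, and *accept* it if all $L'$ entries are zero. By (7), screening an arm costs at most
$$1+\frac{1+\ln L'}{h}+\frac{pL'}{dh}=\frac{g+O(1)}h$$
plays in expectation. A bad arm is accepted with probability at most $1/(hL')$. A good arm is accepted with probability between $(1-f)/(dh)$ and $2/(dh)$.

In later episodes, run the test at price $1/(2K)$ on each accepted arm. This costs at most $2b_1+fL'=O(K)$ expected plays per episode. On a good arm it earns at least $f(1-\epsilon)L'/K=1-\epsilon$ in expectation.

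Falsely accepted arms are removed by a second test, run across episodes. Let $\rho$ be the arm's reward in an episode, and consider $\min\{1,f\rho\}$. For a bad arm its mean is $O(fh)=o(f)$. For a good arm its mean is eventually at least $f/2$, because a rich tape has a binomial number of prizes with mean $1/f\to\infty$. Feed these variables to the test at price $f/4$, and abandon the arm when that test stops.

A good arm is never abandoned, with probability at least $1-\epsilon$. An accepted bad arm is kept for $O(1/f)$ episodes in expectation, so it costs $O(L')$ plays in total. Successive cohorts follow the same rule. Summing over their ages, the expected workload of any episode is at most
$$n_{\rm new}\Bigl[\frac{g+O(1)}h+\frac{O(L')}{hL'}+N\cdot\frac{2p}{dh}\cdot O(K)\Bigr]=n_{\rm new}\,\frac{g+O(1)}h\le T.$$
The reward is at least $\binom N2n_{\rm new}\,p(1-f)(1-\epsilon)^2/(dh)$. Since $\epsilon$ is arbitrary,
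$$\mathrm{LP}\ge(1-o(1))\frac{NT}{2gK}.\tag{8}$$

*Delayed policies.* Marks earn at most $NTh/K=o(\mathrm{LP})$ in expectation. It remains to bound the prizes.

Fix an arm. Run the policy twice on the same random variables, once with this arm good and once with it bad. Let $X_e$ be its play count in episode $e$ of the bad run. Define two events in that run:

- $A_e$: in episode $e$, $H\le1/d$ and a marked entry is played;
- $B_e$: in episode $e$, a prize entry is played.

The two runs agree up to and including the first play of either kind. The bad run is independent of richness and prizes. Hence
$$\Pr(B_e)\le\frac fK\,\mathbb E^-X_e=\frac{\mathbb E^-X_e}{L'}.$$

Put $m=\lceil M\rceil$. If $\nu_m<d$, then playing a marked entry requires a mark among the first $\nu_m$ entries. When $H\le1/d$, this has probability at most $\nu_m/d$. Thus $\Pr(A_e)\le\mathbb E^-[\nu_m/d]/(dh)$. Lemma 5.1 applies with $c=1$, by (7). Since $\ln(1+hd)/m\to z$, it gives
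$$\sum_i\Pr(A_e)\le\frac{(1+o(1))\,\delta}{d(e^z-1)}=(\Phi(0,z)+o(1))\frac{T}{gd}.$$

Let $\Pi_e$ count the prizes among the $L'$ entries of episode $e$. Then $\mathbb E\Pi_e=1$. The good run collects a prize in episode $e$ only if some $A_u$ or $B_u$ with $u\le e$ occurs. All these events except $B_e$ are independent of $\Pi_e$. A union bound over the played entries gives
$$\mathbb E[\Pi_e\mathbf 1_{B_e}]\le\frac fK\Bigl(1+\frac{L'}K\Bigr)\mathbb E^-X_e\le\frac2K\,\mathbb E^-X_e.$$

Sum over arms and episodes, using $\sum_i\mathbb E^-X_e\le2T$. The expected prize reward is at most
$$p\sum_{e=1}^N\Bigl[e\,(\Phi(0,z)+o(1))\frac{T}{gd}+e\,\frac{2T}{L'}+\frac{4T}{K}\Bigr]=(\Phi(0,z)+o(1))\frac{NT}{2gK}.$$
Here we used $gd/L'\to0$, $pg\to0$ and $N\to\infty$. Comparing with (8) proves the theorem. ∎

For $\kappa=1$ this instance is Bernoulli. Its number of arms grows with $N$, so it is consistent with the $O(\sqrt N)$ price of the prior for fixed arms [G26, Proposition 5.4].

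### 5.3 The price with a known prior

In this subsection $N=1$. Screening and use now share one episode. Between them, the learner must rule out false positives, and this takes about $\log^*L$ periods.

**Lemma 5.3 (Limited growth, proved in Appendix B.1).** *Let $A\ge4$. Suppose every outcome sequence of length $j$ that is possible for a good arm has probability at least $A^{-j}$ for a bad arm. Call an arm* rushed *if $n_{r+1}>A^{n_r+1}$ for some $r$. Then*
$$\sum_i{\Pr}^+(\text{rushed})\le4T/A.$$
*Put $k=(\log^*L-\log^*A-4)^+$. An arm that is not rushed and has $n_r\le A$ satisfies $n_{r+k}\le\max\{n_r,\log_2L\}$.*

**Proposition 5.4 (One episode).** *There are single-episode instances with at most three reward values and $V_{\rm learn}(\delta)\le(\Phi(x,y)+o(1))\,\mathrm{LP}$.*

*Proof.* We use $T$ arms with cap $L$. In both cases below $\log^*A=o(M)$, so $m=\lceil M\rceil-k$ satisfies $m/M\to1-x$.

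*The case $y>0$.* Put $g=\ln K\to\infty$, $d=K/g^2$ and $p=1/L$. A good arm is Bernoulli with mean $1/d$. A bad arm draws $H$ uniformly from $[0,1]$. Each of its plays pays $1$ with probability $1/K$. Otherwise it pays $1/K$ with probability $H$, and $0$ with probability $1-H$. Its mean is at most $2/K$.

Consider the following program. Play until the reward $1/K$ appears, for at most $\lceil K\rceil$ plays. If it has not appeared, run the test at price $1/(2d)$.

A bad arm avoids the reward $1/K$ for $j$ plays with probability at most $1/((1-1/K)(j+1))$. The expected workload is therefore at most $g+O(1)+O(d/K)+pL=g+O(1)$. The expected reward is at least $(1-\epsilon)/d$. Keeping each program with probability $1/(g+O(1))$ gives $\mathrm{LP}\ge(1-o(1))T/(gd)$.

Under any policy, bad arms earn at most $2T/K=o(\mathrm{LP})$. Good arms earn $d^{-1}\sum_i\mathbb E^+[X/L]$. For an optimal delayed policy, therefore,
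$$\frac{V_{\rm learn}(\delta)}{\mathrm{LP}}\le(1+o(1))\,\frac gT\sum_i\mathbb E^+\frac XL+o(1).\tag{9}$$

A binary sequence of length $j$ has probability at least $K^{-j}/(j+1)$ for a bad arm. So Lemma 5.3 applies with $A=2K$. An arm that is not rushed and has $n_m<d$ ends with $X\le\max\{d,\log_2L\}\le L/g^2$.

If $\nu_m<d$, a good arm can reach $n_m\ge d$ only if there is a $1$ among its first $\nu_m$ entries. Hence $\Pr^+(n_m\ge d)\le\mathbb E[\nu_m/d]$. The context is independent of the type, and Lemma 5.1 applies with $h=1$ and $c=(1-1/K)^d\to1$. It follows that
$$\sum_i\mathbb E^+\frac XL\le\frac{(1+o(1))\,\delta}{(1+d)^{1/m}-1}+O\Bigl(\frac T{g^2}\Bigr).$$
Now $g\delta/T\to y$ and $\ln(1+d)/m\to y/(1-x)$. Substituting in (9) gives $\Phi(x,y)+o(1)$.

*The case $y=0$.* Put $p=\epsilon/L$. A good arm always pays $1$, and a bad arm is Bernoulli with mean $\epsilon^2$. Playing until the first zero earns at least $\epsilon$ and costs at most $1+2\epsilon$ plays, in expectation. So $\mathrm{LP}\ge\epsilon T/(1+2\epsilon)$.

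At most $m\delta$ arms are played in the first $m$ periods. Whether an arm is among them is independent of its type. Lemma 5.3 with $A=\epsilon^{-2}$ then gives
$$V_{\rm learn}(\delta)\le\epsilon^2T+\epsilon\bigl(m\delta+4\epsilon^2T+T(\log_2L)/L\bigr).$$
The ratio is at most $1-x+O(\epsilon)+o(1)$. Let $\epsilon$ tend to zero slowly. ∎

### 5.4 Proof of Theorem 2.1

Suppose $x<1$ and $z<\infty$. Theorem 4.2 gives the guarantee for $V_{\rm learn}$. Repeat the instance of Proposition 5.4 independently in all $N$ episodes. This gives a stationary instance with a known prior and ratio at most $\Phi(x,y)+o(1)$.

If $z=y$, this matches the guarantee, because $\Phi(x,y)\le\Phi(0,y)$. If $z>y$, Theorem 5.2 supplies the other term. By (5), the denominators $\mathrm{LP}$ and $V_{\rm learn}(1)$ give the same limit.

With the priors revealed, the episodes are separate problems. The limit for $V_{\rm prior}$ is therefore the case $N=1$.

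Finally, suppose $x\ge1$ or $z=\infty$. Replace $\delta$ by
$$\delta'=\Bigl\lfloor T\min\Bigl\{\frac{1-\epsilon}{\log^*L},\ \frac1{\epsilon\ln Q}\Bigr\}\Bigr\rfloor.$$
Eventually $\delta'\le\delta$, so the optimal reward can only increase. Along any subsequence on which the new limits exist, $x'\le1-\epsilon$ and $z'\le1/\epsilon$, with equality in at least one. By the case already proved, the limiting ratio is at most $2\epsilon$. Since $\epsilon$ is arbitrary, the original ratio tends to zero. ∎

### 5.5 Arbitrary caps

With caps equal to $T$, the LP can exceed the undelayed optimum by a factor approaching $2$ [G26, Proposition 3.12]. The additional loss from a short delay is then of square-root order, whereas it is linear under small caps.

**Proposition 5.5 (The square root is necessary, proved in Appendix B.2).** *Let $N=1$, $L=T$ and $\kappa=\infty$. Suppose $\delta\ln T/T\to y\in(0,\infty)$. There are instances with*
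$$\frac{\mathrm{LP}}{V_{\rm learn}(\delta)}\ge2+\frac43\sqrt{2y}-o(1).$$

Here $\ln\delta\sim\ln T$. For small $y$, the bound matches the order of the guarantee $2+O(\sqrt y)$ in [G26, Corollary B.5]. We have not determined the exact price for large caps, for binding total budgets, or for reports that lag by several episodes.

## Appendix A. Execution proofs

### A.1 The profitability test

*Proof of Lemma 3.1.* Put $v=(1+\epsilon)\lambda$. By the Chernoff bounds, an average of $b$ variables falls on the opposite side of $v$ from $\mu$ with probability at most
$$\exp\Bigl\{-\frac{b(\mu-v)^2}{2\max\{\mu,v\}}\Bigr\}.$$
If $\mu\le\lambda$ or $\mu\ge(1+2\epsilon)\lambda$, this is at most $e^{-b\epsilon^2\lambda/4}$. Batch $j$ therefore errs with probability at most $e^{-t_j}$.

Part 1 follows from $\sum_je^{-t_j}\le2e^{-t}\le\epsilon$. In part 2, the expected count is at most
$$b_1+\sum_{j\ge1}b_{j+1}e^{-t_j}=b_1+\frac{b_1}{t}\sum_{j\ge1}(2/e)^{t_j}\le2b_1,$$
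since $t\ge4$. Part 3 follows from $b_j\ge\mathrm{tow}(j)$. ∎

### A.2 Pipelining

*Proof of Lemma 4.1.* All batches are cut off at the caps.

*Reduction to short rules.* Put $\Delta=\lfloor L/M^2\rfloor$. We pipeline only the first $\Delta$ plays of each rule and finish with passes. In a pass, a rule that has made $j$ plays and requests another receives a batch of $\lfloor\epsilon j\rfloor+1$.

This takes $O(\epsilon^{-1}\ln M)=o(M)$ passes and wastes at most $\epsilon X_i$ plays of arm $i$. Its length is robustly at most the remaining expected workload plus $O(\epsilon T)$. By superadditivity, we may therefore assume $X_i\le s_i+\Delta$ and never play past that depth. We may also assume $\Delta\ge1$. Then $\delta\ge M\to\infty$.

*Cells.* Define the workload profile
$$S(u)=\sum_i\mathbb E\bigl[s_i\mathbf 1\{X_i>us_i\}\bigr].$$
It satisfies $\int_1^\Gamma S=W$ and $uS(u)\le T$.

Fix a small constant $\gamma\le\epsilon^2/6$. Divide $[1,\Gamma]$ into $O(1/\gamma)$ consecutive cells $[a,a']$, each satisfying $\int_a^{a'}S+\delta\ln(a'/a)\le\gamma T$. For each cell put
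$$W'=\int_a^{a'}S+\gamma^2T,\qquad Y'=\delta\ln(a'/a)+\gamma^2T,\qquad \beta=\ln(1+Y'/W'),$$
$$\tau=\ell(W',Y')=\frac{Y'}\beta=W'\,\frac{e^\beta-1}{\beta},\qquad m=\lceil\tau/\delta\rceil.$$
Then $e^\beta\le3/\gamma$ and $\tau\le W'+Y'\le3\gamma T$.

The terms $\gamma^2T$ add $O(\gamma T)$ in total. By superadditivity and the uniform continuity of $\ell$ on compact sets, we can choose $\gamma$ so that
$$\sum_{\rm cells}\tau\le\ell(W,Y)+\epsilon T.\tag{10}$$

*Moves.* Each arm draws independent uniform variables $U,U'$ in $[0,1)$. In the cell $[a,a']$ its targets are $u_0=a$ and
$$u_j=\min\bigl\{a',\ a+(a/M)e^{\beta(j-U)}\bigr\},\qquad j=1,\dots,m.$$
Since $\beta m\ge\ln(a'/a)+\gamma^2M$, we have $u_m=a'$ for large $M$.

In move $j$, if the rule continues past depth $\lfloor s_iu_{j-1}+U'\rfloor$, the arm plays a batch up to depth $\lfloor s_iu_j+U'\rfloor$. After the last cell, every rule is complete. Averaged over $U'$, the size of move $j$ is at most
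$$s_i(u_j-u_{j-1})\,\mathbf 1\{X_i>s_iu_{j-1}\}.$$

Suppose $X_i>s_ia$, and put $v=\min\{X_i/s_i,a'\}$. These bounds sum to $s_i(u^*-a)$, where $u^*$ is the first target that is at least $v$. The random shift $U$ gives
$$u^*-a\le\max\bigl\{(a/M)e^\beta,\ (v-a)e^{\beta V}\bigr\},$$
where $V$ is uniform on $[0,1)$ given $s_i$ and $X_i$. The expected total size of the cell's moves, over all arms, is thus at most
$$\frac{e^\beta-1}{\beta}\int_a^{a'}S+\frac{e^\beta aS(a)}M\ \le\ \frac{e^\beta-1}{\beta}\,W'=\tau\le m\delta\tag{11}$$
for large $M$. So each cell needs at most $\delta$ plays per move on average.

*Slots.* A *round* consists of $1/\epsilon$ slots, each of $\lceil(1+2\epsilon)\epsilon\delta\rceil$ steps. Put $R=\lceil\epsilon M\rceil$. Each arm independently picks a uniform slot and a uniform offset in $\{0,\dots,R-1\}$. Number its moves consecutively across cells. It makes move $j$ in its slot of round $j$ plus its offset.

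Successive uses of a slot are separated by at least $(1-\epsilon)(1+2\epsilon)\delta\ge\delta$ steps. All the reports needed for a move have therefore arrived.

Any $R$ consecutive move indices cover some whole cells and at most two partial cells. By (11), their expected total size is at most $R\delta+6\gamma T\le(1+\epsilon)R\delta$. The expected demand on each slot is thus at most $(1+\epsilon)\epsilon\delta$. This leaves a margin of $\epsilon^2\delta$.

The demand is a sum of independent terms bounded by $\Delta=o(\delta)$. By Bernstein's inequality, it uses more than half the margin with probability at most $e^{-c\delta/\Delta}\le e^{-cMT/L}$. The same bound holds with any one arm removed, and the other half of the margin covers that arm. There are $O(M/\epsilon)$ slots, so robustly none overflows.

There are at most $R+\sum_{\rm cells}(\tau/\delta+1)$ rounds, each of $(1+2\epsilon+o(1))\delta$ steps. By (10), they and a final wait take at most $\ell(W,Y)+O(\epsilon T)$ steps. ∎

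## Appendix B. Proofs for the lower bounds

### B.1 Limited growth

*Proof of Lemma 5.3.* Given the context, the first $n_r$ entries determine $n_{r+1}-n_r$. Changing measure in each period gives
$$\mathbb E^-X\ge\mathbb E^+\sum_{r\ge0}(n_{r+1}-n_r)A^{-n_r}.$$
For a rushed arm, some term is at least $A/2$, because $n_r\le A^{n_r+1}/2$. The first claim now follows from $\sum_i\mathbb E^-X\le2T$.

For the second claim we may assume $k>0$. Put $v_r=4(n_r+1)\log_2A\ge8$. If the arm is not rushed, then
$$v_{r+1}\le8(\log_2A)\,2^{v_r/4}\le2v_r2^{v_r/4}\le2^{v_r}.$$
If $n_r\le A$, then $v_r\le8A^2\le2^{2^A}$. Hence $\log^*n_{r+k}\le\log^*A+2+k=\log^*L-2$, which implies $n_{r+k}\le\log_2L$. ∎

### B.2 Arbitrary caps

*Proof of Proposition 5.5.* Use the first instance of Proposition 5.4 with $K=L=T$. The derivation of (9) did not use small caps. Apply Lemma 5.1 with threshold $d'=d/g$ in place of $d$.

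A good arm has a $1$ among its first $\lfloor\nu_{\lceil M\rceil}\rfloor$ entries with probability at most $\nu_{\lceil M\rceil}/(gd')$. By the lemma, the expected sum of these probabilities is $O(\delta/g)=O(T/g^2)$.

Put $u_r=1-(r-1)/M$. Let $s$ be the first period with $\nu_s=d'$, and set $u_s=0$ if there is none. A good arm with no such early $1$ has fewer than $d'$ plays before period $s$. So $X/T\le g^{-3}+u_s$, and
$$\sum_i\mathbb E^+[X/T]\le\sum_i\mathbb Eu_s+O(T/g^2).\tag{12}$$

Put $w=\sqrt{2y}$. We have $u_{s-j}\ge u_s(1+j/M)$. For $\beta\ge0$, completing the square gives
$$u_{s-j}(e^\beta-1)\ \ge\ u_s\Bigl(\beta+\frac{j\beta}M+\frac{\beta^2}2\Bigr)\ \ge\ u_s\Bigl((1+w)\beta-\tfrac12\bigl((w-j/M)^+\bigr)^2\Bigr).$$
Take $\beta=\beta_{s-j}$ and sum over $0\le j<s$. The $\beta_{s-j}$ sum to $\ln(1+d')\sim g$. The subtracted terms sum to at most $w^2/2+Mw^3/6\sim gw/3$. Therefore
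$$\sum_ru_r(e^{\beta_r}-1)\ge u_s\,g\bigl(1+\tfrac23w-o(1)\bigr).$$

By the first bound of Lemma 5.1, the expectation of the left side, summed over arms, is at most $(1+o(1))\delta\sum_ru_r=(\tfrac12+o(1))T$. Substituting in (12) and (9) bounds $V_{\rm learn}(\delta)/\mathrm{LP}$ by $1/(2+\tfrac43w)+o(1)$. ∎
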